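# Edge-Conditioned DEL Is Exponentially More Succinct than Standard DEL over Arbitrary Kripke Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-conditioned event models can be exponentially smaller than the standard event models describing the same update. This does not show that their logic has shorter formulas, since a formula can combine many small updates and need not reproduce any given one. In this work, we prove a gap for formulas. For every $n\ge 50$ we give a formula of size $O(n^2)$, with one agent and $O(n^2)$ atoms, such that every formula of standard dynamic epistemic logic (without postconditions) that is equivalent to it over all finite Kripke models has size at least $2^n$. The bound holds even with multi-pointed event models, dynamic preconditions, union, iteration and shared subformulas. It also separates generalized arrow updates, and event models with postconditions, from standard event models at the level of formulas. If the target language has only pointed event models, translating a formula of size $N$ costs $2^{\Theta(N)}$ in the worst case, where the number of atoms may grow with $N$. Finally, on models in which a fixed agent's relation is serial, a translation of polynomial size exists.

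## 1 Introduction

Dynamic epistemic logic (DEL) describes how beliefs change when events occur [Baltag et al., 1998]. Its standard event models become large when what an agent observes depends on the state she is in, for instance on what she attends to. Arrow updates [Kooi and Renne, 2011a; 2011b] and edge-conditioned event models [Bolander, 2018; Belardinelli et al., 2025] avoid this by attaching formulas to edges. The resulting languages are equally expressive, so the case for preferring one of them rests largely on size.

The known comparisons concern single updates. Kooi and Renne [2011a] showed that arrow updates can be exponentially smaller than standard event models; see also [van Ditmarsch et al., 2020]. Belardinelli, Bolander and Watzl [2025, Thm. 6] showed that their attention model $\mathcal H(p)$ for $n$ agents has size $O(n)$, whereas a standard event model for the same update needs $2^n$ events. Similar results hold for other compact descriptions of events [Charrier and Schwarzentruber, 2017; Belardinelli and Bolander, 2023]. Van Ditmarsch [2023] calls this a "somewhat informal sense" in which one logic is more succinct than another. Exponential lower bounds on *formulas* are known for translating public announcements into static epistemic logic [Lutz, 2006; French et al., 2011; van Ditmarsch et al., 2014]. We know of no such bound in which the target language is DEL itself.

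The difficulty is that a DEL formula can use the Kripke model as a memory. It can record a bit by adding or deleting successors of a world, and read the bit later. A lower bound has to make this impossible for standard event models while leaving it possible for edge-conditioned ones. We do so by hiding the memory among worlds that carry data, at an address given by the valuation of their common predecessor. Edge-conditions can compare valuations and so find the address. A standard event has to choose the worlds it deletes without such a comparison, and it then destroys data that is still needed.

Our results are the following.

1. *We lift exponential succinctness from event models to formulas* (Theorem 2). There are edge-conditioned formulas of size $O(n^2)$ whose equivalents in standard DEL, over all finite Kripke models, have size at least $2^n$. This holds even when DEL is extended with programs. As in the theorem of Belardinelli et al., the vocabulary grows with $n$.
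2. *We find the worst-case cost of translating into DEL with pointed event models* (Theorem 3). It is $2^{\Theta(N)}$ for formulas of size $N$, and attention models alone witness the lower bound.
3. *We give two settings in which the gap disappears* (Theorems 4 and 5). Polynomial translations exist if postconditions on new atoms are allowed, or if a fixed agent's relation is serial.

Longer proofs are sketched where the result is stated and given in full in the appendix.

## 2 DEL and Edge-Conditioned Event Models

Let $Ag$ be a finite set of agents and $P$ a finite set of atoms. *Static* formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_b\varphi\qquad(p\in P,\ b\in Ag).$$
They are interpreted as usual in finite Kripke models $\mathcal M=(W,R,V)$, with no restriction on the relations $R_b$. We fix an agent $a$ and write $\Diamond$ for $\neg B_a\neg$. We write $[m]$ for $\{1,\dots,m\}$.

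**DEL.** We follow the conventions of Belardinelli et al. [2025].

**Definition 1** (Standard event model). A *standard event model* $\mathcal E=(E,Q,pre)$ has a finite nonempty set $E$ of events, a relation $Q_b\subseteq E^2$ for each agent, and a precondition $pre(e)$ for each event. The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(w,e)$ with $(\mathcal M,w)\vDash pre(e)$, and $(w,e)$ has the valuation of $w$. There is a $b$-edge from $(w,e)$ to $(v,f)$ iff $(w,v)\in R_b$ and $(e,f)\in Q_b$.

A *multi-pointed* model $(\mathcal E,E_d)$, with $E_d\subseteq E$, is *applicable* at $(\mathcal M,w)$ if exactly one $e\in E_d$ has a true precondition there. Its *outcome* is then $(\mathcal M\otimes\mathcal E,(w,e))$, and otherwise it has no outcome. It is *pointed* if $|E_d|=1$.

**Definition 2** (Edge-conditioned event model). An *edge-conditioned event model* $\mathcal C=(E,Q,pre)$ differs from a standard one in that each $Q_b$ is a finite set of *conditioned edges* $(e{:}\alpha,f{:}\beta)$, where $\alpha,\beta$ are formulas. In $\mathcal M\otimes\mathcal C$ there is a $b$-edge from $(w,e)$ to $(v,f)$ iff $(w,v)\in R_b$ and some $(e{:}\alpha,f{:}\beta)\in Q_b$ has $(\mathcal M,w)\vDash\alpha$ and $(\mathcal M,v)\vDash\beta$.

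**Languages.** A formula $[\pi]\varphi$ holds if $\varphi$ holds in every outcome of $\pi$. Four languages arise from the choice of $\pi$:

- in $\mathcal L_{\rm ECM}$, it is a pointed edge-conditioned event model;
- in $\mathcal L_{\rm PT}$, it is a pointed standard event model;
- in $\mathcal L_{\rm DEL}$, it is a pointed or multi-pointed standard event model;
- in $\mathcal L_{\rm DEL}^+$, it is a *program* $\pi::=(\mathcal E,E_d)\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*$, with the usual relational meaning [Baltag and Moss, 2004].

Preconditions, edge-conditions and tests are arbitrary formulas of the language in question. All four languages are invariant under bisimulation. Formulas are *equivalent* if they agree at all pointed Kripke models.

**Sizes.** The size of an event model is the number of its events and edges plus the sizes of its conditions. The size $|\varphi|$ of a formula is its number of symbols, where each atom is one symbol and each occurrence of an event model contributes its size. Our main lower bound holds for a smaller measure, which does not charge for repetitions.

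**Definition 3** (Weight). For $\psi\in\mathcal L_{\rm DEL}^+$, let $Sub(\psi)$ be the set of its subformulas, including all preconditions and tests and their subformulas. Let $Ev(\psi)$ be the set of events of the event models occurring anywhere in $\psi$, with events of different models regarded as different. The *weight* of $\psi$ is $\|\psi\|=\max(|Sub(\psi)|,|Ev(\psi)|)$.

Clearly $\|\psi\|\le|\psi|$.

## 3 Updates on Shallow Models

Our lower bounds use models of height at most two in which only $a$ has edges.

**Definition 4** (Leaves, stars and trees). A *leaf* is a world without successors, and we identify it with its valuation. A *star* $(u,L)$ is a world with valuation $u$ whose $a$-successors are the leaves in the set $L$. A *tree* $(x,S)$ is a world with valuation $x$ whose $a$-successors are the stars in the set $S$.

Let $e$ be an event of a standard event model, $v=(u,L)$ a star and $S$ a set of stars. Put
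$$\begin{aligned}
Del(e)&=\{\text{leaves }y:\ \text{no }f\text{ has }(e,f)\in Q_a\text{ and }y\vDash pre(f)\},\\
v\cdot e&=(u,\,L\setminus Del(e)),\\
S\cdot e&=\{w\cdot f:\ w\in S,\ (e,f)\in Q_a,\ w\vDash pre(f)\}.
\end{aligned}$$
An update leaves a leaf unchanged. Hence, up to bisimulation, executing $e$ turns the star $v$ into $v\cdot e$ and the tree $(x,S)$ into $(x,S\cdot e)$, provided $pre(e)$ holds there. We use this throughout. Note that $Del(e)$ depends on $e$ alone.

Edge-conditioned events are not limited in this way.

**Definition 5** (Filters). For a set $K$ of pairs of formulas, $\mathsf{Keep}(K)$ is the pointed edge-conditioned model with one event $e$, precondition $\top$, and the $a$-edges $(e{:}\alpha,e{:}\beta)$ for $(\alpha,\beta)\in K$. For an atom $p$, let
$$eq(p)=\{(p,p),(\neg p,\neg p)\},\qquad ne(p)=\{(p,\neg p),(\neg p,p)\}.$$

**Example 1.** The filter $\mathcal N_n=\mathsf{Keep}(ne(p_1)\cup\dots\cup ne(p_n))$ has size $O(n)$. It removes from a star those leaves that agree with the star on $p_1,\dots,p_n$.

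This already shows that the gap between event models survives when standard ones may be combined into programs.

**Theorem 1.** *Let $\pi$ be a program that has, at every pointed model, some outcome bisimilar to the outcome of $\mathcal N_n$. Then the event models in $\pi$ have at least $2^n$ events in total.*

*Proof.* Let $L$ consist of the $2^n$ subsets of $\{p_1,\dots,p_n\}$, and let $u\in L$. The filter turns $(u,L)$ into $(u,L\setminus\{u\})$. An outcome of $\pi$ at $(u,L)$ is obtained by removing sets $Del(e)$ for events $e$ of $\pi$. So some such $e$ has $Del(e)\cap L=\{u\}$, and different $u$ require different events. ∎

The theorem says nothing about formulas. Indeed, $[\mathcal N_n]B_a\neg\top$ only states that all $a$-successors agree with the current world on $p_1,\dots,p_n$, and this has a static formula of size $O(n)$.

## 4 Succinctness of Formulas

**The separating formulas.** Let $m=4n$. We use atoms $r_k$ for $k\in[m]$, and $p_{ij}$ for $i\in[m]$ and $0\le j\le m$. Any further atoms are false in the models below.

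Let $\Sigma=\{0,1\}^{m+1}$, with positions $0,\dots,m$. A *table* is a tuple $u=(u^1,\dots,u^m)\in\Sigma^m$, and $u^i_0$ is the *flag* of its row $i$. We use three kinds of valuation:

- a string $x\in\{0,1\}^m$ makes $r_j$ true iff $x_j=1$, and all $p_{ij}$ false;
- a table $u$ makes $p_{ij}$ true iff $u^i_j=1$, and all $r_k$ false;
- a pair $(k,y)\in\Omega:=[m]\times\Sigma^m$ is the table $y$ with $r_k$ made true. We call $k$ its *index*.

Write $1x\in\Sigma$ for $x$ prefixed by $1$, and $\oplus$ for bitwise addition modulo 2. Put
$$M_u=\{(k,u):k\in[m]\},\qquad T_{x,u}=\{(k,y)\in\Omega:\ y^i=u^i\oplus 1x\text{ for some }i\in[m]\}.$$
These two sets are disjoint. A star $(u,L)$ is *regular* if $u$ is a table and $M_u\subseteq L\subseteq\Omega$. It is *$x$-free* if $L\cap T_{x,u}=\emptyset$.

**Definition 6** (The formula $\varphi_n$). For $j\in[m]$, the model $\mathcal W_j$ has events $o,e_0,e_1$, all with precondition $\top$, and $o$ is actual. Its $a$-edges are
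$$(o{:}\neg r_j,\,e_0{:}\top),\qquad(o{:}r_j,\,e_1{:}\top),\qquad(e_0{:}\top,\,e_0{:}\top),$$
together with $(e_1{:}\alpha,e_0{:}\beta)$ for all $(\alpha,\beta)\in\{(\top,\neg r_j)\}\cup\bigcup_{i\in[m]}ne(p_{i0})$. For $i,j,l\in[m]$, let
$$\begin{aligned}
\mathcal U_{il}&=\mathsf{Keep}\big(ne(p_{i0})\cup eq(p_{l0})\big),\\
\zeta_{ij}&=\big(p_{i0}\wedge\Diamond(p_{i0}\wedge r_j)\big)\vee\big(\neg p_{i0}\wedge\Diamond(\neg p_{i0}\wedge r_j)\big),\\
\mathcal V_{ij}&=\mathsf{Keep}\big(eq(p_{i0})\cup\{(\zeta_{ij}\wedge\alpha,\beta):(\alpha,\beta)\in eq(p_{ij})\}\\
&\hspace{7.2em}\cup\{(\neg\zeta_{ij}\wedge\alpha,\beta):(\alpha,\beta)\in ne(p_{ij})\}\big),\\
\chi_i&=[\mathcal U_{i1}]\cdots[\mathcal U_{im}]\,[\mathcal V_{i1}]\cdots[\mathcal V_{im}]\big((p_{i0}\to B_ap_{i0})\wedge(\neg p_{i0}\to B_a\neg p_{i0})\big).
\end{aligned}$$
Finally,
$$\varphi_n=[\mathcal W_1]\cdots[\mathcal W_m]\,\Diamond(\chi_1\wedge\dots\wedge\chi_m).$$

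On a tree $(x,S)$ of regular stars, $\varphi_n$ says that some star is $x$-free (Lemma 1). The updates $\mathcal W_j$ copy $x$ from the root into each star, by deleting leaves at the address given by the star's flags. The formula $\zeta_{ij}$ reads bit $j$ back, and $\chi_i$ uses these bits to check row $i$ of all leaves.

**Theorem 2** (Exponential succinctness of edge-conditioned formulas). *Let $n\ge50$, and let $P$ and $Ag$ contain the atoms and the agent of $\varphi_n$. Then:*

1. *$\varphi_n\in\mathcal L_{\rm ECM}$ is of size $O(n^2)$, and all its preconditions are $\top$.*
2. *Every $\psi\in\mathcal L_{\rm DEL}^+$ that agrees with $\varphi_n$ on all trees has weight at least $2^n$. In particular, every equivalent formula of $\mathcal L_{\rm DEL}$ has size at least $2^n$.*

*Proof Sketch.* Item 1 is a direct count. For item 2, suppose $\|\psi\|<2^n$. By a random choice we find a string $x$, an $x$-free star $v$, and a set $Y$ of stars that are not $x$-free, with two properties. All stars of $Y$ satisfy the same subformulas of $\psi$ as $v$. Every event of $\psi$ either changes none of these stars or makes $v$ equal to the updated version of a star of $Y$. Thus $\psi$ cannot single out $v$ before deleting leaves, and loses the difference once it deletes any. So it agrees on $(x,Y)$ and $(x,Y\cup\{v\})$, whereas $\varphi_n$ does not. ∎

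An edge-conditioned model whose preconditions are all $\top$ is a generalized arrow update. So the theorem also separates the logic of Kooi and Renne [2011b] from standard DEL. It applies to the attention languages of Belardinelli et al. [2025] as well, since their attention atoms $A_bp$ are interpreted as ordinary atoms. Renaming the atoms of $\varphi_n$ gives the same bound there, with a single propositional atom $p$ and $O(n^2)$ agents.

**Pointed event models.** The modalities of $\mathcal L_{\rm ECM}$ are pointed, so its direct counterpart is $\mathcal L_{\rm PT}$. Here we obtain matching bounds. For $Ag=\{a\}$, the attention model $\mathcal H(p)$ has two events $p$ (actual) and $\top$, each being its own precondition, and the edges
$$(p{:}A_ap,\ p{:}A_ap),\qquad(p{:}\neg A_ap,\ \top{:}\top),\qquad(\top{:}\top,\ \top{:}\top).$$
We count the attention atoms among the members of $P$.

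**Theorem 3** (Translation into pointed DEL).

1. *For $Ag=\{a\}$, the formula $\theta_n=[\mathcal H(p_1)]\cdots[\mathcal H(p_{2n})]B_a\neg\top$ has size $O(n)$, and every equivalent formula of $\mathcal L_{\rm PT}$ has size at least $\binom{2n}{n}\ge2^n$.*
2. *Every $\varphi\in\mathcal L_{\rm ECM}$ has an equivalent in $\mathcal L_{\rm PT}$ of size $2^{O(|\varphi|)}$.*

*Proof Sketch.* A formula $\psi\in\mathcal L_{\rm PT}$ can only ask whether the leaves of a star meet each of $|\psi|$ fixed sets. By varying what the agent attends to, $\theta_n$ can test for each of $\binom{2n}{n}$ leaves separately. Item 2 follows by bounding the size of the known transformation into standard event models. ∎

## 5 Postconditions and Serial Models

The proof of Theorem 2 denies standard DEL a harmless way of storing information. We now show that the gap closes when such a way is available.

**Postconditions.** An event with *postconditions* may assign truth values to atoms [van Ditmarsch and Kooi, 2008]. We need only assignments of $\top$ or $\bot$, which override the valuation at $(w,e)$. Each assignment adds one to the size of the event model.

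**Theorem 4.** *Let $\varphi\in\mathcal L_{\rm ECM}$ have size $N$. After adding $O(N)$ new atoms to $P$, it is equivalent to a formula of size $O(N^2+N|Ag|)$ that uses multi-pointed standard event models with postconditions.*

*Proof Sketch.* We evaluate subformulas one at a time and store their values in the new atoms. To execute an edge-conditioned model, we add a marked copy of each possible target world for each conditioned edge. We then enforce the source conditions one edge at a time. ∎

Applying Theorem 4 to $\varphi_n$, and Theorem 2 over the enlarged set of atoms, gives a second separation.

**Corollary 1.** *For $n\ge50$, there is a one-agent formula of DEL with postconditions, of size $O(n^4)$, all of whose equivalents in $\mathcal L_{\rm DEL}^+$ have weight at least $2^n$.*

**Serial models.** If every world has an $a$-successor, the new atoms can be replaced by chains of worlds. Aucher and Schwarzentruber [2013] used chains of different lengths to encode truth values in their hardness proof for model checking, and we adapt that device.

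**Theorem 5.** *For every $\varphi\in\mathcal L_{\rm ECM}$ of size $N$ there is a formula of $\mathcal L_{\rm DEL}$ of size $O(N^3+N|Ag|)$ that agrees with $\varphi$ on all models in which $R_a$ is serial.*

*Proof Sketch.* A first update attaches a long finite chain to each world. Later updates record that the $j$-th new atom is true by attaching a chain of length $j$. Static formulas can read these chains and otherwise ignore them. ∎

The theorem covers KD45 and S5 models, although the event models it uses do not preserve these classes.

The gap between single event models persists on serial models. To see this, give each leaf in the proof of Theorem 1 an $a$-loop. The valuations of the surviving successors still depend only on the event executed, so a standard model equivalent to $\mathcal N_n$ still needs $2^n$ events. Hence succinctness of event models does not in general imply succinctness of formulas.

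## Concluding Remarks

We have shown that edge-conditions can shorten formulas exponentially over arbitrary Kripke models, and only polynomially over serial ones. Three questions remain. First, for formulas of size $N$, our bounds on translating into $\mathcal L_{\rm DEL}$ are $2^{\Omega(\sqrt N)}$ and $2^{O(N)}$. They match in the exponent only for the target $\mathcal L_{\rm PT}$. Second, our lower bounds use a growing number of atoms, and we do not know whether they hold for a fixed vocabulary. Third, we do not know what happens on S5 models if the event models must also be S5.

## APPENDIX

### A Lower Bound for Standard DEL

#### A.1 The meaning of $\varphi_n$

**Lemma 1.** *Let $x\in\{0,1\}^m$ and let $S$ be a set of regular stars. Then $(x,S)\vDash\varphi_n$ iff $S$ contains an $x$-free star.*

*Proof.* Call a leaf $(k,y)$ of a star $(u,L)$ a *cell* if $y^l_0=u^l_0$ for all $l$. No cell lies in $T_{x,u}$, and every member of $M_u$ is a cell.

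If $x_j=0$, then $\mathcal W_j$ sends every star to the event $e_0$ and changes nothing. If $x_j=1$, it sends every star to $e_1$, which removes exactly the cells of index $j$. So $\mathcal W_1,\dots,\mathcal W_m$ turn each $(u,L)\in S$ into a star $(u,L')$ with the same non-cells. Since $M_u\subseteq L$, the set $L'$ contains a cell of index $j$ iff $x_j=0$.

Now evaluate $\chi_i$ at $(u,L')$. Call $(k,y)$ a *candidate* if $y^i_0\ne u^i_0$. The filter $\mathcal U_{il}$ keeps the candidates and the leaves with $y^l_0=u^l_0$. After all $m$ of these filters, exactly the candidates and the cells remain. Among them, the cells are the leaves that agree with $u$ on $p_{i0}$.

The filters $\mathcal V_{ij}$ keep all cells, because they contain $eq(p_{i0})$. So when $\mathcal V_{ij}$ is executed, $\zeta_{ij}$ holds at the star iff $x_j=0$. Hence $\mathcal V_{ij}$ keeps a candidate $(k,y)$ iff $y^i_j=u^i_j\oplus x_j$. The candidates left at the end are the leaves of $L$ with $y^i=u^i\oplus1x$, and the last part of $\chi_i$ says that there are none. Thus all $\chi_i$ hold iff $(u,L)$ is $x$-free. ∎

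#### A.2 Masking a star

Fix $\psi\in\mathcal L_{\rm DEL}^+$. The *type* of a star is the set of formulas in $Sub(\psi)$ that it satisfies.

**Definition 7** (Masking). A nonempty set $Y$ of stars *masks* a star $v$ if every star of $Y$ has the type of $v$, and for each $e\in Ev(\psi)$ at least one of the following holds:

- (M1) $v\cdot e=v$, and $w\cdot e=w$ for all $w\in Y$;
- (M2) $v\cdot e=w\cdot e$ for some $w\in Y$.

For finite sets of stars, we write $S\preceq S'$ if $S\subseteq S'$ and every star of $S'$ is masked by a subset of $S$.

Note that $\{v\}$ masks $v$, by (M2).

**Lemma 2.** *If $S\preceq S'$, then $(x,S)$ and $(x,S')$ satisfy the same formulas of $Sub(\psi)$, for every valuation $x$.*

*Proof.* We first show that the relation survives updates.

*Claim 1.* If $S\preceq S'$ and $e\in Ev(\psi)$, then $S\cdot e\preceq S'\cdot e$.

*Proof of Claim 1.* The inclusion is clear. Take $v\cdot f\in S'\cdot e$, where $v\in S'$, $(e,f)\in Q_a$ and $v\vDash pre(f)$. Let $Y\subseteq S$ mask $v$. Since $pre(f)\in Sub(\psi)$, every $w\in Y$ satisfies $pre(f)$, so $w\cdot f\in S\cdot e$. If (M1) holds for $f$, then $Y\subseteq S\cdot e$ and $Y$ masks $v=v\cdot f$. If (M2) holds for $f$, then $v\cdot f$ lies in $S\cdot e$ and is masked by $\{v\cdot f\}$. This proves the claim.

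We prove the lemma by induction on the size of $\chi\in Sub(\psi)$, for all pairs $S\preceq S'$ at once. Atoms and Boolean connectives are immediate, as is $B_b$ for $b\ne a$. For $B_a\chi'$, observe that the same types occur in $S$ and in $S'$, and that $\chi'\in Sub(\psi)$.

Let $\chi=[\pi]\chi'$. Say that a subprogram of $\pi$ is *matched* if the following holds whenever $S\preceq S'$. For each of its outcomes $(x,S_1)$ at $(x,S)$ it has an outcome $(x,S_1')$ at $(x,S')$ with $S_1\preceq S_1'$, and for each outcome $(x,S_1')$ at $(x,S')$ it has such an outcome $(x,S_1)$ at $(x,S)$.

Tests are matched by the induction hypothesis. For $(\mathcal E,E_d)$, the induction hypothesis shows that the same preconditions hold at both trees. So either the model is applicable at neither, or the same event is executed at both and Claim 1 applies. Being matched is preserved by composition, union and iteration, so $\pi$ is matched. The induction hypothesis for $\chi'$ completes the proof. ∎

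#### A.3 Finding a masked star

Estimates (c) and (d) below are counting arguments of a kind familiar from communication complexity [Kushilevitz and Nisan, 1997].

**Lemma 3.** *Let $n\ge50$ and $\|\psi\|<2^n$. There are $x\in\{0,1\}^m$, an $x$-free regular star $v$, and a set $Y$ of regular stars, none of them $x$-free, such that $Y$ masks $v$.*

*Proof.* Put
$$s=2^n,\quad q=|\Sigma|=2^{m+1},\quad \beta=\frac1{8ms},\quad\rho=\frac{q}{8m|\Omega|},\quad t=\frac{2s}{\rho},\quad\kappa=\frac{\beta|\Omega|}{2mq}.$$
Since $|\Omega|=mq^m$, we have $0<\rho<1$. There are at most $2^s$ types.

*Removing small sets.* Let $\mathscr D$ consist of $\Omega$ and the sets $Del(e)\cap\Omega$ for $e\in Ev(\psi)$. Then $|\mathscr D|\le s$. Start with $\Omega_0=\Omega$. As long as some $D\in\mathscr D$ has $0<|D\cap\Omega_0|<\beta|\Omega|$, remove the elements of $D$ from $\Omega_0$. Each $D$ is used at most once, so at the end
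$$|\Omega\setminus\Omega_0|\le s\beta|\Omega|=\frac{|\Omega|}{8m}.$$
Let $\mathscr D_0$ be the family of nonempty sets of the form $D\cap\Omega_0$ with $D\in\mathscr D$. It has at most $s$ members, it contains $\Omega_0$, and each member has at least $\beta|\Omega|$ elements.

*The random choice.* Choose independently a uniform table $u$, a uniform string $x\in\{0,1\}^m$, and a set $X\subseteq\Omega_0$ containing each element independently with probability $\rho$. Let $v=(u,X\cup M_u)$ and $T=T_{x,u}$.

For $D\in\mathscr D_0$, call a leaf $\ell\in D$ *blocked* if there is no $X'\subseteq\Omega_0$ such that
$$\ell\in X',\qquad X'\setminus D=X\setminus D,\qquad(u,X'\cup M_u)\text{ has the type of }v.\tag{1}$$
Let $Bl(D)$ be the set of blocked leaves of $D$. It depends on $u$ and $X$, but not on $x$. We show that each of the following five failures has probability at most $1/8$.

(a) *$M_u\not\subseteq\Omega_0$.* Summing over the $m$ indices, the probability is at most $|\Omega\setminus\Omega_0|/q^m\le1/8$.

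(b) *$X\cap T\ne\emptyset$.* We always have $|T|\le m|\Omega|/q$. So the probability is at most $\rho m|\Omega|/q=1/8$.

(c) *$|Bl(D)|\ge t$ for some $D\in\mathscr D_0$.* Fix $D$, and condition on $u$ and $X\setminus D$. For each type $\tau$, let $Bl_\tau$ be the set of leaves of $D$ that lie in no $X'\subseteq\Omega_0$ for which $X'\setminus D=X\setminus D$ and $(u,X'\cup M_u)$ has type $\tau$. These sets are determined by the conditioning.

If $v$ has type $\tau$, then $Bl(D)=Bl_\tau$. Moreover $X\cap Bl_\tau=\emptyset$, as we see by taking $X'=X$. For a fixed $\tau$ with $|Bl_\tau|\ge t$, this disjointness has probability at most $(1-\rho)^t\le\exp(-2s)$. Summing over $\tau$ and $D$ gives at most $s2^s\exp(-2s)<1/8$.

(d) *$|D\cap T|<\kappa$ for some $D\in\mathscr D_0$.* Fix $D$. Call $c\in\Sigma$ *heavy in row $i$* if at least $\kappa$ leaves $(k,y)\in D$ have $y^i=c$. Let $\delta_i$ be the fraction of $\Sigma$ that is heavy in row $i$.

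At most $mq\kappa=\beta|\Omega|/2$ leaves of $D$ have a row that is not heavy. So at least $\beta|\Omega|/2$ leaves have all rows heavy, which gives $\prod_i\delta_i\ge\beta/2$.

If $|D\cap T|<\kappa$, then $u^i\oplus1x$ is not heavy in row $i$, for any $i$. These $m$ strings are independent and uniform in $\Sigma$. Using $\delta(1-\delta)\le1/4$, the probability is at most
$$\prod_i(1-\delta_i)\le\frac{4^{-m}}{\prod_i\delta_i}\le\frac{2\cdot4^{-m}}{\beta}.$$
Summing over $D$ gives at most $16ms^24^{-m}=64n\,2^{-6n}<1/8$.

(e) *$|Bl(D)|<t$ and $|Bl(D)\cap T|\ge\kappa$ for some $D\in\mathscr D_0$.* Fix $D$, and condition on values of $u$ and $X$ with $|Bl(D)|<t$. Each leaf lies in $T_{x,u}$ for at most $m$ strings $x$, one for each row. So the expectation of $|Bl(D)\cap T|$ is at most $tm/2^m=2mt/q$. By Markov's inequality, the probability is at most
$$\frac{2mt}{q\kappa}=\frac{4m^2t}{\beta|\Omega|}=\frac{512\,m^4s^2}{q}.$$
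Summing over $D$ gives at most $256\,m^4s^32^{-m}=2^{16}n^42^{-n}$. This is below $1/8$ for $n\ge50$.

*The masking set.* Fix $u,x,X$ for which none of the failures occurs. The star $v$ is regular. It is $x$-free by (b) and because $M_u\cap T=\emptyset$.

For each $D\in\mathscr D_0$, (c), (d) and (e) give $|Bl(D)\cap T|<\kappa\le|D\cap T|$. So some $\ell\in D\cap T$ is not blocked. Choose a set $X_D$ satisfying (1) for this $\ell$, and put $w_D=(u,X_D\cup M_u)$. This star is regular and has the type of $v$. It is not $x$-free, since it contains $\ell$. Let $Y=\{w_D:D\in\mathscr D_0\}$, which is nonempty.

By (a), all leaves of $v$ and of the stars in $Y$ lie in $\Omega_0$. Let $e\in Ev(\psi)$ and $D=Del(e)\cap\Omega_0$. If $D$ is empty, then (M1) holds. Otherwise $D\in\mathscr D_0$, and $X_D\setminus D=X\setminus D$ gives $v\cdot e=w_D\cdot e$, which is (M2). So $Y$ masks $v$. ∎

**Proof of Theorem 2.** Each $\mathcal W_j$ has size $O(m)$. Each $\mathcal U_{il}$ and $\mathcal V_{ij}$ has constant size, so each $\chi_i$ has size $O(m)$. Hence $|\varphi_n|=O(m^2)=O(n^2)$. All preconditions are $\top$ by definition. This proves item 1.

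For item 2, suppose $\|\psi\|<2^n$ and take $x,v,Y$ from Lemma 3. Then $Y\preceq Y\cup\{v\}$. By Lemma 2, $\psi$ has the same truth value at $(x,Y)$ and at $(x,Y\cup\{v\})$. By Lemma 1, $\varphi_n$ is false at the first tree and true at the second. So $\psi$ does not agree with $\varphi_n$ on all trees. ∎

### B Pointed Event Models

**Proof of Theorem 3.** *Item 1.* The size of $\theta_n$ is clearly $O(n)$. To each $\chi\in\mathcal L_{\rm PT}$ assign a family $\mathscr K(\chi)$ of sets of leaves:
$$\begin{aligned}
&\mathscr K(\top)=\mathscr K(p)=\emptyset,\qquad\mathscr K(\neg\chi)=\mathscr K(\chi),\qquad\mathscr K(\chi\wedge\chi')=\mathscr K(\chi)\cup\mathscr K(\chi'),\\
&\mathscr K(B_a\chi)=\{\{y:y\nvDash\chi\}\},\\
&\mathscr K([(\mathcal E,e)]\chi)=\mathscr K(pre(e))\cup\{K\setminus Del(e):K\in\mathscr K(\chi)\}.
\end{aligned}$$
By induction, $|\mathscr K(\chi)|\le|\chi|$, and the truth value of $\chi$ at $(u,L)$ is determined by $u$ and by which members of $\mathscr K(\chi)$ meet $L$. The last clause uses that $L\setminus Del(e)$ meets $K$ iff $L$ meets $K\setminus Del(e)$.

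Let $I,J$ range over the $n$-element subsets of $[2n]$. The valuation $u_I$ makes all $p_i$ true, and makes $A_ap_i$ true iff $i\in I$. The leaf $y_J$ makes all $A_ap_i$ true, and makes $p_i$ true iff $i\in J$. Let $L$ be any set of leaves of the form $y_J$.

At a star with valuation $u_I$, the model $\mathcal H(p_i)$ is applicable. It removes the leaves $y_J$ with $i\notin J$ if $i\in I$, and changes nothing otherwise. So $y_J$ survives all the updates iff $I\subseteq J$, that is, iff $I=J$. Hence $(u_I,L)\vDash\theta_n$ iff $y_I\notin L$.

If $\psi$ is equivalent to $\theta_n$, it follows that $L$ is determined by which members of $\mathscr K(\psi)$ it meets. There are $2^{\binom{2n}{n}}$ choices of $L$, so $|\psi|\ge|\mathscr K(\psi)|\ge\binom{2n}{n}$.

*Item 2.* We use a variant of the construction of Kooi and Renne [2011b, Thm. 4.7] and Belardinelli et al. [2025, Def. 11]. The translation $tr$ commutes with the static connectives.

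Consider $[(\mathcal C,e)]\chi$. Let $h$ be the total number of events and conditioned edges of $\mathcal C$, and let $\gamma_1,\dots,\gamma_k$ list its source and target conditions, so that $k\le2h$. Define a standard model $\mathcal E$ with events $(f,\sigma)$, where $f$ is an event of $\mathcal C$ and $\sigma\in\{0,1\}^k$. The precondition of $(f,\sigma)$ is
$$tr(pre(f))\wedge\bigwedge_{\sigma_i=1}tr(\gamma_i)\wedge\bigwedge_{\sigma_i=0}\neg tr(\gamma_i).$$
There is a $b$-edge from $(f,\sigma)$ to $(f',\sigma')$ iff some $(f{:}\gamma_i,f'{:}\gamma_j)\in Q_b$ has $\sigma_i=\sigma'_j=1$.

Each world determines exactly one $\sigma$. So, by induction, $\mathcal M\otimes\mathcal E$ is isomorphic to $\mathcal M\otimes\mathcal C$, and we may put
$$tr([(\mathcal C,e)]\chi)=\bigwedge_\sigma\,[(\mathcal E,(e,\sigma))]\,tr(\chi).$$
The model $\mathcal E$ has at most $h4^h$ events and $h16^h$ edges. Hence, for an absolute constant $c\ge2$, this formula has size at most $2^{ch}\big(|tr(\chi)|+\sum_\gamma|tr(\gamma)|\big)$, where $\gamma$ ranges over all occurrences of preconditions and edge-conditions in $\mathcal C$.

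We have $|[(\mathcal C,e)]\chi|\ge h+|\chi|+\sum_\gamma|\gamma|$, and $2^{ci}+2^{cj}\le2^{c(i+j)}$ for $i,j\ge1$. Induction now gives $|tr(\varphi)|\le2^{c|\varphi|}$. ∎

### C Polynomial Translations

**Proof of Theorem 4.** We call the new atoms *registers*. An *instruction* is a multi-pointed standard event model with static preconditions whose events may *set* registers, that is, make them true. We use the following instructions, where $\eta,\eta'$ are static.

- $\mathsf{Set}(z,\eta)$ has two events, both actual, with preconditions $\eta$ and $\neg\eta$, and all edges. The first event sets $z$. The effect is to make $z$ true at the $\eta$-worlds.
- $\mathsf{Cut}_b(\eta,\eta')$ has four events, all actual, one for each combination of truth values of $\eta$ and $\eta'$. It has all edges except the $b$-edges from an event with $\eta$ true to one with $\eta'$ true. The effect is to remove the $b$-edges from $\eta$-worlds to $\eta'$-worlds.
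- $\mathsf{Drop}(z)$ has one event, with precondition $\neg z$ and loops for all agents. The effect is to remove the $z$-worlds.

Each occurrence $\chi$ of a subformula of $\varphi$, including those within conditions, gets a register $z_\chi$. Each occurrence of a dynamic modality gets a register $z_{new}$, and a register $z_c$ for each of its conditioned edges $c$. Edges of different agents count as different. This makes $O(N)$ registers. The registers *of* $\chi$ are those assigned to occurrences within $\chi$, including $\chi$ itself.

Let $\lambda$ be $\top$ or a register. For a model $\mathcal M$ with registers, let $\mathcal M^\lambda$ be obtained by removing all edges into $\neg\lambda$-worlds and then forgetting the registers.

*Claim 1.* Suppose $\lambda$ is not a register of $\chi$. There is a sequence of instructions $\mathsf{Run}(\chi,\lambda)$ with the following property. If the registers of $\chi$ are false throughout $\mathcal M$, the sequence is applicable at every world $w$, and its outcome is isomorphic to $(\mathcal M,w)$ apart from the values of these registers. Afterwards, $z_\chi$ holds at a world $v$ iff $(\mathcal M^\lambda,v)\vDash\chi$.

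*Proof of Claim 1.* We use induction on $\chi$. For $\top$ and atoms, take $\mathsf{Set}(z_\chi,\chi)$. For $\neg\chi_1$, $\chi_1\wedge\chi_2$ and $B_b\chi_1$, first run the immediate subformulas with the same $\lambda$. Then execute $\mathsf{Set}(z_\chi,\eta)$, where $\eta$ is $\neg z_{\chi_1}$, $z_{\chi_1}\wedge z_{\chi_2}$ or $B_b(\lambda\to z_{\chi_1})$, respectively.

For $\chi=[(\mathcal C,e)]\chi_1$, proceed as follows.

1. Execute $\mathsf{Run}(\gamma,\lambda)$ for each occurrence $\gamma$ of a precondition or edge-condition in $\mathcal C$.
2. Execute the following *copying* instruction. Its actual event $o$ has precondition $\top$, loops for all agents, and *label* $e$. For each agent $b$ and each $c=(f{:}\alpha,f'{:}\alpha')\in Q_b$, it has an event $c$ with label $f'$ and precondition $\lambda\wedge z_{pre(f')}\wedge z_{\alpha'}$. This event sets $z_c$ and $z_{new}$, and every event with label $f$ has a $b$-edge to it.
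3. For each such $b$ and $c$, execute $\mathsf{Cut}_b(\neg z_\alpha,z_c)$.
4. Execute $\mathsf{Run}(\chi_1,z_{new})$.
5. Execute $\mathsf{Drop}(z_{new})$ and then $\mathsf{Set}(z_\chi,\ z_{pre(e)}\to z_{\chi_1})$.

Let $\mathcal M_1$ be the model after step 3, and consider a world $(w,g)$ where the event $g$ has label $f$. Its $b$-successors in $\mathcal M_1^{z_{new}}$ are the pairs $(w',c)$ such that $c=(f{:}\alpha,f'{:}\alpha')\in Q_b$ and, in $\mathcal M^\lambda$, there is a $b$-edge from $w$ to $w'$, $w\vDash\alpha$, and $w'\vDash pre(f')\wedge\alpha'$.

Relate $(w,g)$ to $(w,f)$ whenever $(\mathcal M^\lambda,w)\vDash pre(f)$. By the description just given and Definition 2, this relation satisfies the forth and back conditions of a bisimulation between $\mathcal M_1^{z_{new}}$ and $\mathcal M^\lambda\otimes\mathcal C$. It also preserves valuations. So if $(\mathcal M^\lambda,w)\vDash pre(e)$, then after step 4 the register $z_{\chi_1}$ holds at $(w,o)$ iff $(\mathcal M^\lambda\otimes\mathcal C,(w,e))\vDash\chi_1$.

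The worlds $(w,o)$ are exactly those where $z_{new}$ is false, and step 3 removes no edge between them. Hence step 5 is applicable, restores the original worlds and edges, and gives $z_\chi$ the required value. This proves the claim.

Let $\mathsf{Run}(\varphi,\top)=\mathcal I_1,\dots,\mathcal I_k$. This sequence has $O(N)$ instructions and $O(N)$ events, and its preconditions have total size $O(N)$. A copying instruction for $j$ conditioned edges has $O(j^2+|Ag|)$ edges, and every other instruction has $O(|Ag|)$ edges. The total size is therefore $O(N^2+N|Ag|)$.

Let $\mathcal I_0$ have one event, with precondition $\top$ and all loops, that makes every register false. Then $[\mathcal I_0][\mathcal I_1]\cdots[\mathcal I_k]z_\varphi$ is equivalent to $\varphi$. ∎

**Proof of Theorem 5.** Take $\mathcal I_1,\dots,\mathcal I_k$ from the previous proof, and name the registers $z_0,\dots,z_{d-1}$, where $d=O(N)$.

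An *encoding* of a model $\mathcal M$ with registers is a Kripke model over $P$. It consists of the worlds of $\mathcal M$, with their edges and $P$-valuations, together with *auxiliary* worlds. Each auxiliary world has a *rank* in $\{0,\dots,d\}$, and the following conditions hold.

- All edges involving auxiliary worlds are $a$-edges.
- The successors of an auxiliary world of rank $j$ are auxiliary worlds of rank $j-1$, and there is at least one if $j>0$.
- Each world $w$ of $\mathcal M$ has an auxiliary successor of rank $d$. For $j<d$, it has one of rank $j$ iff $z_j$ holds at $w$.

In an encoding, $real:=\Diamond^{d+1}\top$ holds exactly at the worlds of $\mathcal M$. For $j<d$, the formula $rank_j:=\Diamond^j\top\wedge\neg\Diamond^{j+1}\top$ holds exactly at the auxiliary worlds of rank $j$.

For static $\eta$, define $\eta^\circ$ by $z_j^\circ=\Diamond rank_j$ and $(B_b\eta)^\circ=B_b(real\to\eta^\circ)$, leaving $\top$, the atoms of $P$ and the Boolean connectives unchanged. By induction, $\eta$ holds at $w$ in $\mathcal M$ iff $\eta^\circ$ holds at $w$ in the encoding.

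For an instruction $\mathcal I$, let $\mathcal I^\circ$ be the following standard event model.

- It contains the events, edges and actual events of $\mathcal I$, with $pre(e)$ replaced by $real\wedge pre(e)^\circ$.
- It contains an event $g$ with precondition $\neg real$ and an $a$-loop. Every event of $\mathcal I$ has an $a$-edge to $g$.
- It contains events $h_0,\dots,h_{d-1}$, where $h_j$ has precondition $\neg real\wedge\Diamond^j\top$ and, if $j>0$, an $a$-edge to $h_{j-1}$. An event of $\mathcal I$ has an $a$-edge to $h_j$ iff it sets $z_j$.

Update an encoding of $\mathcal M$ with $\mathcal I^\circ$. The events of $\mathcal I$ produce the worlds and edges of $\mathcal M\otimes\mathcal I$. The event $g$ preserves all auxiliary worlds with their ranks. The pair $(w,h_j)$ exists iff $w$ is auxiliary of rank at least $j$, and we give it rank $j$. Every world of $\mathcal M$ has a successor of rank $d$, so an event that sets $z_j$ does create a successor of rank $j$. The result is thus an encoding of $\mathcal M\otimes\mathcal I$. Moreover, $\mathcal I^\circ$ is applicable at a world of $\mathcal M$ iff $\mathcal I$ is, and it executes the same event.

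It remains to produce a first encoding. Let $\mathcal J$ have events $o,h_0,\dots,h_d$, all with precondition $\top$. The actual event $o$ has loops for all agents, and there are $a$-edges $o\to h_d\to\dots\to h_0$. If $R_a$ is serial in $\mathcal M$, then $\mathcal M\otimes\mathcal J$ encodes $\mathcal M$ with all registers false, where $(w,h_j)$ has rank $j$.

Hence $[\mathcal J][\mathcal I_1^\circ]\cdots[\mathcal I_k^\circ]z_\varphi^\circ$ agrees with $\varphi$ on all such models. Translating the original preconditions multiplies their total size by $O(d)$. The added events contribute $O(d^2)$ for each of the $O(N)$ instructions. The formula therefore has size $O(N^3+N|Ag|)$. ∎

## References

[Aucher and Schwarzentruber, 2013] G. Aucher and F. Schwarzentruber. On the complexity of dynamic epistemic logic. In *Proceedings of TARK XIV*, 2013.

[Baltag and Moss, 2004] A. Baltag and L. S. Moss. Logics for epistemic programs. *Synthese*, 139:165–224, 2004.

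[Baltag et al., 1998] A. Baltag, L. S. Moss, and S. Solecki. The logic of public announcements and common knowledge and private suspicions. In *Proceedings of TARK VII*, pages 43–56, 1998.

[Belardinelli and Bolander, 2023] G. Belardinelli and T. Bolander. Attention! Dynamic epistemic logic models of (in)attentive agents. In *Proceedings of AAMAS*, pages 391–399, 2023.

[Belardinelli et al., 2025] G. Belardinelli, T. Bolander, and S. Watzl. A logic of general attention using edge-conditioned event models (extended version). arXiv:2505.14539, 2025.

[Bolander, 2018] T. Bolander. Seeing is believing: Formalising false-belief tasks in dynamic epistemic logic. In *Outstanding Contributions to Logic* 12, pages 207–236. Springer, 2018.

[Charrier and Schwarzentruber, 2017] T. Charrier and F. Schwarzentruber. A succinct language for dynamic epistemic logic. In *Proceedings of AAMAS*, 2017.

[French et al., 2011] T. French, W. van der Hoek, P. Iliev, and B. Kooi. Succinctness of epistemic languages. In *Proceedings of IJCAI*, 2011.

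[Kooi and Renne, 2011a] B. Kooi and B. Renne. Arrow update logic. *The Review of Symbolic Logic*, 4(4):536–559, 2011.

[Kooi and Renne, 2011b] B. Kooi and B. Renne. Generalized arrow update logic. In *Proceedings of TARK XIII*, pages 205–211, 2011.

[Kushilevitz and Nisan, 1997] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[Lutz, 2006] C. Lutz. Complexity and succinctness of public announcement logic. In *Proceedings of AAMAS*, pages 137–143, 2006.

[van Ditmarsch, 2023] H. van Ditmarsch. To be announced. *Information and Computation*, 292:105026, 2023.

[van Ditmarsch and Kooi, 2008] H. van Ditmarsch and B. Kooi. Semantic results for ontic and epistemic change. In *Logic and the Foundations of Game and Decision Theory (LOFT 7)*, pages 87–117. Amsterdam University Press, 2008.

[van Ditmarsch et al., 2014] H. van Ditmarsch, J. Fan, W. van der Hoek, and P. Iliev. Some exponential lower bounds on formula-size in modal logic. In *Advances in Modal Logic* 10, 2014.

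[van Ditmarsch et al., 2020] H. van Ditmarsch, W. van der Hoek, B. Kooi, and L. B. Kuijer. Arrow update synthesis. *Information and Computation*, 275, 2020. arXiv:1802.00914.
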